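# Brøndsted-Rockafellar Theorems for Diagonal Subdifferential Operators under Sharp Dini Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek proved a Brøndsted-Rockafellar Theorem for bifunctions that vanish on the diagonal, are convex and lower semicontinuous in the second variable, and satisfy the triangle inequality. We extend it, in every Banach space, to a triangle inequality with a convex error function $\omega$ such that $\omega(t)/t$ satisfies the Dini condition. The dual estimate acquires an explicit correction term, which is optimal. In reflexive spaces we also allow the addition of a hemicontinuous bifunction, monotone up to the error $\omega$, to one satisfying the exact triangle inequality. The permitted errors then depend on the geometry of the space. A square Dini condition suffices in Hilbert spaces, and for $1<p<\infty$ the exponent is $p/(p-1)$ in $\ell_p$ and $\min\{2,p/(p-1)\}$ in $L_p[0,1]$. If these spaces are infinite dimensional and $\omega(t)/t^2$ is nonincreasing, the conditions are necessary even to guarantee the existence of one diagonal subgradient.

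**Key Words.** Brøndsted-Rockafellar Theorem, diagonal subdifferential operator, approximately monotone bifunction, Dini condition, asymptotic uniform smoothness

**AMS subject classification.** 58E30, 90C25, 47H05, 46B20

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Both norms are written $\|\cdot\|$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a subspace $E\subseteq X$ we put $B_E^\perp:=\{\xi\in X^*:\|\xi\|\le1,\ \xi|_E=0\}$. The distance from $y$ to $E$ is then $d(y,E)=\max_{\xi\in B_E^\perp}\langle\xi,y\rangle$. The subdifferential $\partial f$ and the $\varepsilon$-subdifferential $\partial_\varepsilon f$ of a convex function are related by the following classical result.

**Theorem 1** *(Brøndsted-Rockafellar [6]) Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $\varepsilon,\lambda>0$ and $x_0^*\in\partial_\varepsilon f(x_0)$. Then there are $x\in X$ and $x^*\in\partial f(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$.*

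Let $C\subseteq X$ be nonempty and convex. We call $F:C\times C\to\mathbb R$ *admissible* if, for every $x\in C$, one has $F(x,x)=0$ and the function $F(x,\cdot)$, extended by $+\infty$ outside $C$, is convex and lower semicontinuous on $X$. For $x\in C$ and $\varepsilon\ge0$ let

$$A^F_\varepsilon(x):=\{x^*\in X^*:F(x,y)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in C\}.$$

This set is nonempty when $\varepsilon>0$. The *diagonal subdifferential operator* of $F$ is $A^F:=A^F_0$, and its domain is $D(A^F):=\{x\in C:A^F(x)\ne\emptyset\}$. Using the Ekeland principle for bifunctions from [2], Boţ and Csetnek obtained the following theorem.

**Theorem 2** *([5, Theorem 3]) Let $C$ be closed and let $F$ be admissible, with $F(x,z)\le F(x,y)+F(y,z)$ for all $x,y,z\in C$. If $\varepsilon,\lambda>0$, $x_0\in C$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in A^F(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$.*

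The triangle inequality is restrictive. For $F(x,y)=\langle Tx,y-x\rangle$ on $C=X$, it forces $T$ to be constant. Our purpose is to determine how large an error it can tolerate.

An *error function* is a convex function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\sigma(t):=\omega(t)/t\to0$ as $t\downarrow0$. Both $\omega$ and $\sigma$ are continuous and nondecreasing. For $1\le q<\infty$ and $r>0$ set

$$S_q(r):=\Big(\sum_{n\ge1}\sigma(2^{-n}r)^q\Big)^{1/q}.$$

This number is finite if and only if

$$\int_0^1\sigma(t)^q\,\frac{dt}{t}<\infty,\tag{$D_q$}$$

and in that case $S_q(r)\to0$ as $r\downarrow0$. Condition $(D_1)$ is the Dini condition, and $(D_q)$ becomes weaker as $q$ increases.

Our first main result, Theorem 3, holds in every Banach space and allows an error satisfying $(D_1)$ in the triangle inequality. The bound $\lambda$ becomes $\lambda+\frac12S_1(\varepsilon/\lambda)$, and this correction is optimal already on the real line.

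The second main result, Theorem 9, concerns sums $H+G$. Here $H$ is as in Theorem 2, while $G$ satisfies the *reversed* triangle inequality up to an error. In reflexive spaces it is enough that $G$ be monotone and hemicontinuous up to an error. The condition needed is $(D_q)$, where $q$ measures the asymptotic smoothness of $X^*$. For error functions with $\omega(t)/t^2$ nonincreasing, we prove that it is also necessary in infinite dimensional Hilbert spaces, in $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$, and in spaces containing $c_0$. Each of the two main results contains Theorem 2.

Besides [5], the closest earlier work is that of Chbani and Riahi [8], who treat maximal monotone bifunctions in reflexive spaces. Their result requires exact monotonicity. Versions of Theorem 1 for a class of maximal monotone operators and for convex functions on geodesic spaces are given in [16] and [9], respectively. Castellani and Giuli [7] replaced the triangle inequality in Ekeland's principle by cyclic antimonotonicity, but that hypothesis does not yield a Brøndsted-Rockafellar Theorem (see Remark 2). Triangle inequalities with quadratic errors were used by Mastroeni [17] for algorithmic purposes. Monotonicity up to an error $o(t)$ occurs in Spingarn's submonotone operators [18] and, with the error measured in a compact norm, in Dubinskii's operators of semibounded variation [10]. We measure the error in the norm of $X$ itself.

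We will repeatedly use that, for admissible $F$, $x\in C$ and $\Lambda\ge0$,

$$A^F(x)\text{ contains an element of norm at most }\Lambda\iff F(x,y)\ge-\Lambda\|y-x\|\ \ \forall y\in C.\tag{1}$$

This is the subdifferential sum formula [19, Theorem 2.8.7] applied to $F(x,\cdot)+\Lambda\|\cdot-x\|$. To obtain the right-hand side of (1), it suffices to know that

$$F(x,y)\ge-\Lambda\|y-x\|-\omega(\|y-x\|)\quad\text{for all }y\in C\text{ near }x.\tag{2}$$

Indeed, $F(x,y)\ge F(x,x+t(y-x))/t$ for $0<t\le1$, and one can let $t\downarrow0$.

## 2 A Brøndsted-Rockafellar Theorem under the Dini condition

The next theorem is proved by repeatedly halving a radius. The dyadic sum of errors that appears is the one familiar from the sewing lemma (see [13]). The set $C$ need not be closed.

**Theorem 3** *Let $F:C\times C\to\mathbb R$ be admissible and let $\omega$ be an error function satisfying $(D_1)$. Assume that*

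$$F(x,z)\le F(x,y)+F(y,z)+\omega\big(\max\{\|x-y\|,\|y-z\|\}\big)\quad\forall x,y,z\in C.\tag{3}$$

*If $\varepsilon,\lambda>0$, $x_0\in C$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in A^F(x)$ with*

$$\|x-x_0\|\le\frac\varepsilon\lambda\quad\text{and}\quad\|x^*-x_0^*\|\le\lambda+\frac12S_1\Big(\frac\varepsilon\lambda\Big).$$

**Proof.** Subtracting $\langle x_0^*,y-x\rangle$ from $F(x,y)$, we may assume that $x_0^*=0$. Put

$$r_n:=2^{-n}\frac\varepsilon\lambda,\qquad\mu_n:=\lambda+\frac12\sum_{k=1}^n\sigma(r_k),\qquad\mu:=\lim_n\mu_n=\lambda+\frac12S_1(r_0).$$

We construct points $x_n\in C$ such that

$$F(x_n,z)\ge-\mu_nr_n\quad\forall z\in C\cap B(x_n,r_n),\tag{4}$$

and such that $\|x_n-x_{n-1}\|\le r_n$ and $F(x_{n-1},x_n)\le0$ for $n\ge1$.

The given point $x_0$ satisfies (4), because $\mu_0r_0=\varepsilon$. Suppose that $x_{n-1}$ has been chosen. If the choice $x_n:=x_{n-1}$ satisfies (4), we make it. Otherwise there is $x_n\in C\cap B(x_{n-1},r_n)$ with $F(x_{n-1},x_n)<-\mu_nr_n$. Every $z\in C\cap B(x_n,r_n)$ lies in $B(x_{n-1},r_{n-1})$, so (3) gives

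$$F(x_n,z)\ge F(x_{n-1},z)-F(x_{n-1},x_n)-\omega(r_n)\ge r_n\big(-2\mu_{n-1}+\mu_n-\sigma(r_n)\big)=-\mu_nr_n.$$

This completes the construction.

We have $\|x_m-x_n\|\le r_n$ for $m\ge n$. Hence $(x_n)$ converges to some $x\in X$ with $\|x-x_n\|\le r_n$ for all $n$. In particular, $\|x-x_0\|\le\varepsilon/\lambda$. For $m>n$, (3) yields $F(x_n,x_m)\le F(x_{n+1},x_m)+\omega(r_{n+1})$, and therefore

$$F(x_n,x_m)\le\sum_{k>n}\omega(r_k)\le\sigma(r_n)\sum_{k>n}r_k=\omega(r_n).$$

By lower semicontinuity, $x\in C$ and $F(x_n,x)\le\omega(r_n)$.

Let $z\in C\setminus\{x\}$. For large $n$, both $\|z-x_n\|$ and $\|z-x\|$ exceed $r_n$. Convexity and (4) then give $F(x_n,z)\ge-\mu_n\|z-x_n\|$. Applying (3) to $x_n,x,z$, we obtain

$$F(x,z)\ge-\mu_n\|z-x_n\|-\omega(r_n)-\omega(\|z-x\|).$$

Letting $n\to\infty$ gives (2) with $\Lambda=\mu$, and the conclusion follows from (1). □

**Remark 1** *Mastroeni's condition $F(x,z)\le F(x,y)+F(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$, with $c_1,c_2\ge0$, implies (3) for $\omega(t)=(c_1+c_2)t^2$. The dual bound is then $\lambda+(c_1+c_2)\varepsilon/(2\lambda)$.*

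Neither the correction term nor the Dini condition can be improved.

**Proposition 4** *Let $X=\mathbb R$ and let $\omega$ be an error function.*

*(a) Let $r>0$ and $0\le s<\frac12S_1(r)$. There are an admissible $F$ satisfying (3) on a compact interval and numbers $\varepsilon,\lambda>0$ with $\varepsilon/\lambda=r$ such that $0\in A^F_\varepsilon(0)$, while $|x^*|>\lambda+s$ whenever $x^*\in A^F(x)$ and $|x|\le r$.*

*(b) If $(D_1)$ fails, then for all $\varepsilon,R>0$ there is an admissible $F\ge0$ on $\mathbb R\times\mathbb R$ satisfying (3) such that $R\in A^F_\varepsilon(0)$ and $A^F(x)=\{0\}$ for all $x$.*

**Proof.** For $N\ge1$ define $\varphi(t):=\frac12\sum_{n=1}^N2^n\omega(2^{-n}t)$. This function is convex and nondecreasing, $\varphi(t)=o(t)$ at zero, and $\varphi(2t)-2\varphi(t)\le\omega(t)$. Thus, for $a,b\ge0$,

$$\varphi(a+b)\le2\varphi\Big(\frac{a+b}2\Big)+\omega\Big(\frac{a+b}2\Big)\le\varphi(a)+\varphi(b)+\omega(\max\{a,b\}).$$

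Consequently $F(x,y):=\varphi(|y-x|)-\mu(y-x)$ is admissible and satisfies (3) on every closed interval, for every $\mu\in\mathbb R$. Moreover, $\varphi(t)/t\to\frac12S_1(t)$ as $N\to\infty$.

(a) Choose $N$ with $\varphi(r)/r>s$, and choose $\mu$ larger than the right derivative of $\varphi$ at $2r$. Take $\lambda$ with $0<\mu-\varphi(r)/r<\lambda<\mu-s$, and put $\varepsilon:=\lambda r$. By continuity, some $r'\in(r,2r)$ satisfies $\mu r'-\varphi(r')\le\varepsilon$. On $C:=[0,r']$ the function $F(0,\cdot)$ is decreasing, so $0\in A^F_\varepsilon(0)$. For $x\in[0,r]$, the right derivative of $F(x,\cdot)$ at $x$ is $-\mu$. Hence each $x^*\in A^F(x)$ satisfies $x^*\le-\mu<-(\lambda+s)$.

(b) Take $\mu=0$ and $N$ so large that $\varphi(\varepsilon/R)\ge\varepsilon$. By convexity, $\varphi(t)\ge Rt-\varepsilon$ for all $t\ge0$, so $R\in A^F_\varepsilon(0)$. Since $\varphi(t)=o(t)$, we have $A^F(x)=\{0\}$ for all $x$. □

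**Remark 2** *Every nonnegative bifunction is cyclically antimonotone, meaning that its sum along each cycle is nonnegative. Proposition 4(b) therefore shows that this property cannot replace the triangle inequality in Theorem 2.*

**Remark 3** *For $\omega=0$, Theorem 3 gives Theorem 2. It also gives Theorem 1, by taking $C=\operatorname{dom}f$ and $F(x,y)=f(y)-f(x)$.*

*It was asked in [5] whether Theorem 1 already follows from Theorem 2, and the answer is yes. Assume that $x_0^*=0$, and apply Theorem 2 to the same bifunction on the closed set $C=\{y:f(y)\le f(x_0)+2\varepsilon\}$. The resulting pair satisfies $f(x)\le f(x_0)+\langle x^*,x-x_0\rangle\le f(x_0)+\varepsilon$. For each $y\in\operatorname{dom}f$ we thus have $x+t(y-x)\in C$ for small $t>0$, and convexity gives $x^*\in\partial f(x)$.*

## 3 A Brøndsted-Rockafellar Theorem beyond the Dini condition

In this section $C$ is closed and $\omega$ is an error function. We call an admissible bifunction $G$ on $C$ *$\omega$-regular* if, for all $x,y\in C$,

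$$G(x,y)+G(y,x)\le\omega(\|x-y\|),\tag{5}$$

$$\limsup_{t\downarrow0}G(x+t(y-x),y)\le G(x,y)+\omega(\|x-y\|).\tag{6}$$

For $\omega=0$ these are the monotonicity and hemicontinuity assumptions of Blum and Oettli [3]. Both follow from the reversed triangle inequality

$$G(x,y)+G(y,z)\le G(x,z)+\omega\big(\max\{\|x-y\|,\|y-z\|\}\big)\quad\forall x,y,z\in C.\tag{7}$$

For (5), take $z=x$. For (6), apply (7) to $x$, $x+t(y-x)$, $y$ and use the lower semicontinuity of $G(x,\cdot)$ at $x$.

Given a convex lower semicontinuous $g:C\to\mathbb R$, we write $G_g(x,y):=G(x,y)+g(y)-g(x)$. Admissibility and each of (5)–(7) pass from $G$ to $G_g$, and to restrictions to nonempty closed convex subsets.

Let $1\le q<\infty$ and $c>0$. We say that $X$ has *property $(P_q)$ with constant $c$* if, for all $u^*\in X^*$ and $\delta,\eta>0$, there is a finite dimensional subspace $E\subseteq X$ such that

$$\|u^*+\delta\xi\|^q\le\|u^*\|^q+(c\delta)^q+\eta\quad\forall\xi\in B_E^\perp.$$

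This is a form of weak\* asymptotic uniform smoothness of $X^*$ with power type $q$ (see [14] for asymptotic moduli). It holds in the following cases.

- Every Banach space has $(P_1)$ and every Hilbert space has $(P_2)$, with $c=1$.
- For $1<p<\infty$, the space $\ell_p$ has $(P_q)$ with $q=p/(p-1)$ and $c=1$. Take for $E$ the span of sufficiently many unit vectors.
- For $1<p<\infty$, the space $L_p[0,1]$ has $(P_q)$ with $q=\min\{2,p/(p-1)\}$. Its dual satisfies $\|u^*+v^*\|^q+\|u^*-v^*\|^q\le2\|u^*\|^q+c^q\|v^*\|^q$ for some $c$ (see [1]), and $\|u^*-v^*\|\ge\|u^*\|$ if $v^*$ vanishes at a vector norming $u^*$.

We need two theorems of Fan.

**Theorem 5** *([11, 12]) Let $U$ be a nonempty compact convex subset of a Hausdorff topological vector space.*

*(a) Let $V$ be a nonempty convex set and let $\Psi:U\times V\to\mathbb R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_U\sup_V\Psi=\sup_V\min_U\Psi$.*

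*(b) Let $M_y$, $y\in U$, be closed subsets of $U$ with $\operatorname{conv}\{y_1,\dots,y_n\}\subseteq\bigcup_iM_{y_i}$ for all finite families $y_1,\dots,y_n\in U$. Then $\bigcap_{y\in U}M_y\ne\emptyset$.*

The first lemma is the usual Minty argument (cf. [3, 10]) with the error retained.

**Lemma 6** *Let $G$ be $\omega$-regular on a nonempty closed convex set $Q$.*

*(a) Let $x\in Q$ and $\Lambda\ge0$. If $G(y,x)\le\Lambda\|y-x\|+\omega(\|y-x\|)$ for all $y\in Q$, then $G(x,y)\ge-\Lambda\|y-x\|$ for all $y\in Q$.*

*(b) If $Q$ is norm compact, then some $x\in Q$ satisfies $G(x,y)\ge0$ for all $y\in Q$.*

**Proof.** (a) Let $x_t:=x+t(y-x)$ with $0<t<1$. From $0=G(x_t,x_t)\le(1-t)G(x_t,x)+tG(x_t,y)$ we get

$$G(x_t,y)\ge-\Lambda\|y-x\|-\omega(t\|y-x\|)/t.$$

Letting $t\downarrow0$ and using (6), we obtain (2) for $G$, which suffices.

(b) The sets $M_y:=\{x\in Q:G(y,x)\le\omega(\|y-x\|)\}$ are closed. If $x\in\operatorname{conv}\{y_1,\dots,y_n\}$, then $G(x,y_i)\ge0$ for some $i$, and $x\in M_{y_i}$ by (5). Apply Theorem 5(b), followed by part (a) with $\Lambda=0$. □

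**Lemma 7** *Let $G$ be $\omega$-regular on a nonempty closed convex set $Q$ of diameter at most $t$. Assume that $X$ is reflexive or that $G$ satisfies (7). Let $E\subseteq X$ be a finite dimensional subspace, $\delta\ge0$ and $\alpha>\omega(t)$. Then there are $z\in Q$ and $\xi\in B_E^\perp$ with*

$$G(y,z)+\delta\big(d(z,E)-\langle\xi,y\rangle\big)\le\alpha\quad\forall y\in Q.\tag{8}$$

*If $X$ is reflexive, one may also take $\alpha=\omega(t)$.*

**Proof.** Let $X$ be reflexive, so that $U:=Q\times B_E^\perp$ is weakly compact. Let $V$ be the set of finitely supported probability measures on $Q$, and let $\Psi((z,\xi),\pi)$ be the $\pi$-average over $y$ of the left-hand side of (8). If $\pi$ has weights $\pi_i$ at the points $y_i$, take $z=\sum_i\pi_iy_i$ and $\xi\in B_E^\perp$ with $\langle\xi,z\rangle=d(z,E)$. Convexity and (5) give

$$\Psi((z,\xi),\pi)\le\sum_{i,j}\pi_i\pi_jG(y_i,y_j)\le\omega(t).$$

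The assertion follows from Theorem 5(a).

Now assume (7). Fix $e\in Q$ and put $f:=G(e,\cdot)$. This function has a continuous affine minorant, so it is bounded below on $Q$. Apply Theorem 5(a) to $\Psi(\xi,y)=-f(y)-\delta\langle\xi,y\rangle$ on $B_E^\perp\times Q$, with the weak\* topology on $B_E^\perp$. We obtain $\xi\in B_E^\perp$ such that

$$\inf_Q(f+\delta\xi)=\inf_Q\big(f+\delta d(\cdot,E)\big).$$

Choose $z\in Q$ attaining the right-hand infimum to within $\alpha-\omega(t)$. Since $G(y,z)\le f(z)-f(y)+\omega(t)$ by (7), inequality (8) follows. □

The following variational principle is the main step. As in the Borwein-Preiss principle [4], we add a series of convex perturbations. Here the series confines a solution to a compact set. Its terms are made nearly orthogonal by the skipped blocking device of Banach space theory, so their Lipschitz constants add up in the $\ell_q$ sense.

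**Theorem 8** *Let $X$ have $(P_q)$ with constant $c$ and let $\omega$ satisfy $(D_q)$. Let $G$ be $\omega$-regular on a nonempty closed convex set $Q$ of diameter at most $\rho$, where $\rho>0$. Assume that $X$ is reflexive or that $G$ satisfies (7). Then for every $\Lambda>512\,c\,S_q(2\rho)$ there is $x\in Q$ with*

$$G(x,y)\ge-\Lambda\|y-x\|\quad\forall y\in Q.$$

**Proof.** After a translation, $0\in Q$. Say that $y\in Q$ *excludes* $x\in Q$ if

$$G(y,x)>\Lambda\|y-x\|+\omega(\|y-x\|).$$

The points excluded by a given $y$ form a relatively open subset of $Q$. By Lemma 6(a), it suffices to find a point that no $y\in Q$ excludes.

Put $r_n:=4^{-n}\rho$ for $n\ge0$ and $t_n:=\min\{\rho,16r_n\}$ for $n\ge1$. For $n$ of a fixed parity, the $t_n$ are distinct members of $\{2^{-k}\rho:k\ge0\}$. We can therefore choose $\delta_n>256\,\sigma(t_n)$ and $\eta_n>0$, for $n\ge1$, such that

$$\sum\big((c\delta_n)^q+\eta_n\big)\le(\Lambda/2)^q,\tag{9}$$

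both when the sum runs over odd $n$ and when it runs over even $n$. Notice that $\omega(t_n)<\delta_nr_n/16$. Set $\delta_0:=0$. The rest of the proof has four steps.

(I) *Construction of the perturbation.* We construct finite dimensional subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ and finite sets $\Xi_n\subseteq B_{E_n}^\perp$ containing $0$. With them we associate

$$p_n(y):=\max_{\xi\in\Xi_n}\langle\xi,y\rangle,\qquad g_n:=\sum_{k=0}^n\delta_kp_k,\qquad K_n:=\{y\in Q:d(y,E_k)\le r_k\text{ for }1\le k\le n\},$$

where $g_{-1}:=0$ and $K_0=Q\subseteq B(0,r_0)$. Each $p_n$ is convex and $1$-Lipschitz, and $0\le p_n\le d(\cdot,E_n)$.

At stage $n\ge1$, the spaces $E_k$ with $k\le n-1$ and the sets $\Xi_k$ with $k\le n-2$ are known. We choose $E_n$ first and $\Xi_{n-1}$ afterwards.

The bounded set $K_{n-1}$ lies within distance $r_{n-1}$ of $E_{n-1}$, so finitely many closed balls of radius $2r_{n-1}$ cover it. Call their nonempty intersections with $K_{n-1}$ the *cells of stage $n$*. They are closed, convex and of diameter at most $t_n$. For each such cell $R$, Lemma 7 provides $z_R\in R$ and $\xi_R\in B_{E_{n-1}}^\perp$ with

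$$G_{g_{n-2}}(y,z_R)+\delta_{n-1}\big(d(z_R,E_{n-1})-\langle\xi_R,y\rangle\big)\le\frac{\delta_nr_n}{16}\quad\forall y\in R.\tag{10}$$

Choose a finite dimensional $E_n\supseteq E_{n-1}$ with the following properties.

- (a) It contains $z_R$ for every cell $R$ of stage $n$.
- (b) For every cell $R$ of stage $n$, if some point of $Q$ excludes all points of $R$, then $E_n$ contains such a point.
- (c) One has $\|u^*+\delta_n\xi\|^q\le\|u^*\|^q+(c\delta_n)^q+\eta_n$ for all $\xi\in B_{E_n}^\perp$ and $u^*\in\sum_{k\le n-2}\delta_k\Xi_k$, the empty sum being $\{0\}$.

Property (c) can be achieved by $(P_q)$, because only finitely many $u^*$ occur.

Now choose a finite set $\Xi_{n-1}\subseteq B_{E_{n-1}}^\perp$ that contains $0$ and all the $\xi_R$, and for which

$$p_{n-1}(w)\ge\tfrac12d(w,E_{n-1})\quad\forall w\in E_n.\tag{11}$$

This is possible because the unit sphere of $E_n/E_{n-1}$ is compact.

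(II) *The Lipschitz constant.* Let $\xi_k\in\Xi_k$. By (c), (9) and induction, the sum of the $\delta_k\xi_k$ over the indices $k\le n$ of one parity has norm at most $\Lambda/2$. Hence $\|\sum_{k\le n}\delta_k\xi_k\|\le\Lambda$, and $g_n$ is a maximum of linear functionals of norm at most $\Lambda$. The nondecreasing sequence $(g_n)$ thus converges pointwise to a convex $\Lambda$-Lipschitz function $g$.

(III) *A solution on a compact set.* The set $K:=\bigcap_nK_n$ contains $0$ and is closed, convex and totally bounded, hence compact. By Lemma 6(b), there is $x\in K$ with

$$G_g(x,y)\ge0\quad\forall y\in K.\tag{12}$$

We claim that $d(x,E_n)<r_n$ for every $n\ge1$. Let $R$ be a cell of stage $n$ containing $x$. Then $z_R\in K_{n-1}\cap E_n\subseteq K$, and $p_k(z_R)=0$ for $k\ge n$. Also, $p_{n-1}(z_R)\le d(z_R,E_{n-1})$ and $p_{n-1}(x)\ge\langle\xi_R,x\rangle$. From (12) and (10) we get

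$$0\le G_{g_{n-2}}(x,z_R)+\delta_{n-1}\big(p_{n-1}(z_R)-p_{n-1}(x)\big)-\sum_{k\ge n}\delta_kp_k(x)\le\frac{\delta_nr_n}{16}-\delta_np_n(x).$$

Thus $p_n(x)\le r_n/16$. Take $w\in E_{n+1}$ with $\|x-w\|\le r_{n+1}$. By (11) at stage $n+1$,

$$d(x,E_n)\le r_{n+1}+2p_n(w)\le3r_{n+1}+2p_n(x)\le\tfrac78r_n,$$

which proves the claim.

(IV) *No point excludes $x$.* Let $y\in Q\cap E_m$ for some $m$. Then $x+t(y-x)\in K$ for small $t>0$. Indeed, the constraints with index $n\ge m$ hold by convexity, and the finitely many others hold by the claim in (III). Convexity and (12) give $G_g(x,y)\ge0$, so $G(x,y)\ge-\Lambda\|y-x\|$. By (5), $y$ does not exclude $x$.

Suppose that some point of $Q$ excluded $x$. Since $t_n\to0$, for large $n$ it would exclude all points of a cell of stage $n$ containing $x$. By (b), a point of $Q\cap E_n$ would then exclude $x$, which we have just ruled out. □

We can now prove the second main result. Theorem 2 is the case $q=1$, $G=0$, $\omega=0$.

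**Theorem 9** *Let $X$ have $(P_q)$ with constant $c$, and let $\omega$ be an error function satisfying $(D_q)$. Let $C$ be nonempty, closed and convex, and let $F=H+G$, where:*

*(i) $H$ is admissible and $H(x,z)\le H(x,y)+H(y,z)$ for all $x,y,z\in C$;*

*(ii) $G$ is $\omega$-regular on $C$;*

*(iii) $X$ is reflexive or $G$ satisfies (7).*

*If $\varepsilon,\lambda>0$, $x_0\in C$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in A^F(x)$ with*

$$\|x-x_0\|\le\frac\varepsilon\lambda\quad\text{and}\quad\|x^*-x_0^*\|\le\lambda+3(512c+1)\,S_q\Big(\frac{8\varepsilon}\lambda\Big).$$

**Proof.** Put $f(y):=H(x_0,y)-\langle x_0^*,y-x_0\rangle$ and $\Phi:=G_f$. By (i),

$$\Phi(x,y)\le F(x,y)-\langle x_0^*,y-x\rangle\quad\forall x,y\in C,$$

with equality for $x=x_0$. Hence $\Phi(x_0,\cdot)\ge-\varepsilon$ on $C$, and $x_0^*+A^\Phi(x)\subseteq A^F(x)$ for all $x\in C$. Set

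$$r:=\varepsilon/\lambda,\qquad Q:=C\cap B(x_0,2r),\qquad\Lambda:=(512c+1)S_q(8r),$$

and note that $\Lambda\ge\sigma(4r)$. By (1) and (2), it is enough to find $x\in C\cap B(x_0,r)$ with

$$\Phi(x,y)\ge-(\lambda+3\Lambda)\|y-x\|\quad\forall y\in Q.\tag{13}$$

Suppose first that $\Lambda>0$ or that $X$ is reflexive. Let $g:=(\lambda+2\Lambda)\|\cdot-x_0\|$. There is $x\in Q$ such that

$$\Phi_g(x,y)\ge-\Lambda\|y-x\|\quad\forall y\in Q.\tag{14}$$

For $\Lambda>0$, this is Theorem 8 with $\rho=4r$. For $\Lambda=0$ and reflexive $X$, it follows from Lemma 7 with $\delta=\alpha=0$ and Lemma 6(a). Inequality (14) implies (13). Taking $y=x_0$ in (14) and using (5), we also get

$$(\lambda+\Lambda)\|x-x_0\|\le\Phi(x,x_0)\le\varepsilon+\omega(\|x-x_0\|)\le\varepsilon+\Lambda\|x-x_0\|.$$

Thus $\|x-x_0\|\le r$.

In the remaining case, $\Lambda=0$ and (7) holds. Theorem 1, applied to $h:=\Phi(x_0,\cdot)$, gives $x\in C\cap B(x_0,r)$ with $h(x)-h(y)\le\lambda\|y-x\|$ for all $y\in C$. Since $\omega(4r)=0$, inequality (7) yields $\Phi(y,x)\le h(x)-h(y)$ for $y\in Q$. Now (13) follows from Lemma 6(a). □

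**Remark 4** *In a Hilbert space, Theorem 9 applies to $F(x,y)=H(x,y)+\langle Tx,y-x\rangle$ whenever $H$ satisfies (i), $T$ is hemicontinuous on $C$, and $\langle Tx-Ty,x-y\rangle\ge-\omega(\|x-y\|)$ for an error function satisfying $(D_2)$. If $\omega(t)=t/\log^\beta(1/t)$ near zero, this means $\beta>1/2$, whereas the Dini condition requires $\beta>1$.*

Both main theorems extend the density result [5, Corollary 4].

**Corollary 10** *Under the hypotheses of Theorem 3 or of Theorem 9, the set $D(A^F)$ is dense in $C$.*

**Proof.** Given $x_0\in C$ and $\varepsilon>0$, choose $x_0^*\in A^F_\varepsilon(x_0)$ and apply the relevant theorem with $\lambda=1$. □

We finally turn to the necessity of $(D_q)$. We use the theorem of Lin and Sternfeld [15]: if a convex subset $U$ of a normed space is not totally bounded, then there is a Lipschitz map $P:U\to U$ with $\inf_{u\in U}\|u-Pu\|>0$.

**Theorem 11** *Let $1\le q<\infty$ and $1/p+1/q=1$. Assume that $X$ contains an isomorphic copy of $\ell_p$ if $q>1$, and of $c_0$ if $q=1$. Let $\omega$ be an error function such that $\omega(t)/t^2$ is nonincreasing and $(D_q)$ fails. Then there are a nonempty bounded closed convex set $C\subseteq X$ and a continuous admissible bifunction $F$ on $C$, affine in the second variable, which satisfies both (3) and (7) and has $D(A^F)=\emptyset$.*

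**Proof.** Let $U$ be the closed unit ball of $\ell_1$, regarded as a subset of $c_0$. By the Lin-Sternfeld theorem, there are $a>0$ and a map $P:U\to U$, Lipschitz for $\|\cdot\|_\infty$, with $\|u-Pu\|_\infty\ge2a$ on $U$. Define $Tu$ by applying $s\mapsto\operatorname{sgn}(s)\max\{|s|-a,0\}$ to each coordinate of $u-Pu$. Since $\|u-Pu\|_1\le2$, the vector $Tu$ has at most $2/a$ nonzero coordinates. Consequently there is $L>0$ such that, for all $u,v\in U$,

$$\|Tu\|_1\le2,\qquad\|Tu-Tv\|_1\le L\|u-v\|_\infty,\qquad\langle Tu,u-Pu\rangle\ge2a^2.\tag{15}$$

Put $r_n:=2^{-n}$, $s_0:=\sigma(1)$ and $s_n:=\sigma(r_n)-\frac12\sigma(r_{n-1})$ for $n\ge1$. Since $\sigma(t)/t$ is nonincreasing,

$$0\le s_n\le\sigma(r_n)\qquad\text{and}\qquad\sum_{k=0}^n\frac{s_k}{r_k}=\frac{\sigma(r_n)}{r_n}.\tag{16}$$

In particular, $\sigma(r_n)=\sum_{k\le n}2^{k-n}s_k$. As $(D_q)$ fails, Young's convolution inequality shows that $(s_n)\notin\ell_q$.

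Let $Y$ be the $\ell_p$-sum of countably many copies of $\ell_p$ or, if $q=1$, the $c_0$-sum of countably many copies of $c_0$. We may regard $Y$ as a closed subspace of $X$, with $\|\cdot\|_Y\le\|\cdot\|\le M\|\cdot\|_Y$ for some $M$. Define

$$C:=\{(x_n)_{n\ge0}:x_n\in r_nU\text{ for all }n\}\subseteq Y,\qquad F_0(x,y):=\sum_{n\ge0}s_n\langle T(x_n/r_n),y_n-x_n\rangle.$$

The set $C$ is bounded and convex, and it is closed because $U$ is closed under coordinatewise limits. The series converges uniformly on $C\times C$. Hence $F_0$ is continuous, admissible and affine in $y$.

Let $x,y,z\in C$ and $t:=\max\{\|x-y\|,\|y-z\|\}>0$. Both $\|x_n-y_n\|_\infty$ and $\|y_n-z_n\|_\infty$ are at most $2\min\{t,r_n\}$. By (15) and (16),

$$\begin{aligned}|F_0(x,z)-F_0(x,y)-F_0(y,z)|&=\Big|\sum_ns_n\langle T(x_n/r_n)-T(y_n/r_n),z_n-y_n\rangle\Big|\\&\le4L\Big(t^2\sum_{r_n\ge t}\frac{s_n}{r_n}+\sum_{r_n<t}s_nr_n\Big)\\&\le4L\big(t\sigma(t)+2t\sigma(t)\big)=12L\,\omega(t).\end{aligned}$$

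Thus $F:=F_0/(12L)$ satisfies (3) and (7).

Suppose that $x^*\in A^{F_0}(x)$ for some $x\in C$. Let $(b_n)$ be a finitely supported sequence of nonnegative numbers, and put $u_n:=x_n/r_n$ and $h:=(b_n(Pu_n-u_n))_n$. Then $\|h\|\le2M\|(b_n)\|_p$, and $x+\theta h\in C$ for small $\theta>0$. By (15),

$$-2M\theta\|x^*\|\,\|(b_n)\|_p\le F_0(x,x+\theta h)\le-2a^2\theta\sum_nb_ns_n.$$

Since $(b_n)$ is arbitrary, it follows that $(s_n)\in\ell_q$, a contradiction. □

**Corollary 12** *Let $X$ and $q$ be as in one of the following cases, where $1<p<\infty$.*

| $X$ | $q$ |
|---|---|
| an infinite dimensional Hilbert space | $2$ |
| $\ell_p$ | $p/(p-1)$ |
| $L_p[0,1]$ | $\min\{2,p/(p-1)\}$ |
| a Banach space containing an isomorphic copy of $c_0$ | $1$ |

*Let $\omega$ be an error function with $\omega(t)/t^2$ nonincreasing. Let $\mathcal F$ be the class of bifunctions $F=H+G$ on nonempty closed convex subsets of $X$ that satisfy (i)–(iii) of Theorem 9. The following are equivalent.*

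*(a) The function $\omega$ satisfies $(D_q)$.*

*(b) There is $\Omega:(0,\infty)\to[0,\infty)$, with $\Omega(r)\to0$ as $r\downarrow0$, such that the conclusion of Theorem 9 holds for every $F\in\mathcal F$ with the dual bound $\lambda+\Omega(\varepsilon/\lambda)$.*

*(c) One has $D(A^F)\ne\emptyset$ for every $F\in\mathcal F$.*

**Proof.** Each listed space has $(P_q)$, so (a) implies (b) by Theorem 9. Since $A^F_\varepsilon(x_0)\ne\emptyset$ for $\varepsilon>0$, (b) implies (c). Theorem 11 shows that (c) implies (a). For $L_p[0,1]$, one uses here that it contains isomorphic copies of both $\ell_p$ and $\ell_2$. □

We do not know whether the two main theorems can be combined, that is, whether for $q>1$ the bifunction $H$ in Theorem 9 may itself have an error satisfying the Dini condition.
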